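# Rate–Distortion Limits of Distributed Compressed Sensing with Basis-Blind Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sensors that observe a common component plus individual innovations, and that encode separately without knowing the sparsity basis. We derive a single-letter lower bound on the distortion of all such schemes at a given sum rate, with no restriction on sensing, quantization or decoding. The key fact is that every basis-blind code acts on each coefficient as a vector Gaussian channel. The bound shows that Gaussian quantization followed by binning is exactly optimal in two cases. For Gaussian innovations of equal variance, it is optimal at every rate, whatever the law of the common component. For Bernoulli–Gaussian components, it is optimal at every rate above a finite threshold. The threshold cannot be removed: at low rates, a linear code can reach the same distortion with an arbitrarily small fraction of the rate.

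## I. Introduction

Sensors that monitor one phenomenon record correlated signals, which they must describe to a fusion center without talking to each other. Compressed sensing (CS) suits this task because it is universal: only the decoder needs the basis in which the signals are sparse. Distributed CS (DCS) [2] extends the idea to signals that share a common component.

Coluccia, Roumy and Magli [1] computed the rate–distortion (RD) performance of DCS when the measurements are finely quantized, Slepian–Wolf coded and inverted by a least-squares oracle. The encoders in that chain never use the sparsity basis. We keep this property alone and ask: *what is the best RD performance of a network of arbitrary encoders that do not know the basis?*

For a single source, binning and modular quantization of random measurements were studied in [5]–[7]. The analyses in [8], [9] treat random Gaussian and spherical codebooks by comparing quantization error with Gaussian noise. These results concern particular codes. Universal and basis-specific sampling were compared in [10], with samples rather than bits as the cost. For two sparse sources, quantizer designs and a lower bound appear in [11].

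The distributed problem is much better understood for Gaussian sources. There, the Berger–Tung scheme [12] is optimal for estimating a common component, which is known as the CEO problem [13], [14]. It is also optimal for two sources and sum-rate optimal for symmetric, positively correlated sources [15], and it is optimal at high resolution [16]. For non-Gaussian sources with densities, there are high-resolution asymptotics [17] and CEO bounds that do not meet in general [18]. We know of no exact finite-rate result for the jointly sparse model of [1].

This paper makes three contributions. First, we bound the performance of every basis-blind distributed code. Second, we show that the bound is attained for Gaussian innovations, and for sparse innovations above a finite rate. Third, we show that at low rates algebraic structure beats Gaussian quantization and binning, although the decoder wants the sources themselves.

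Several tools are borrowed. Conditioning on the common component follows [13]–[15], [19]. Gaussianity of random projections goes back to [20], and our second-moment computation adapts that of Reeves [21]. Revealing a few coordinates to remove posterior correlations is the pinning method [22]. The low-rate code uses the idea of Körner and Marton [23], applied to linear functions of Gaussian sources in [24].

Section II collects background. Section III gives the model and the bounds, and Section IV the RD functions. Section V evaluates an example and Section VI concludes. Complete proofs are in the appendices.

## II. Background

### A. Notation and definitions

Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\preceq$ is the semidefinite order. We write $\mathbf I$ for the identity matrix, $\mathbf 1$ for the all-one vector and $\mathrm{KL}$ for relative entropy. We use repeatedly that $\mathrm{KL}$, and hence mutual information, is lower semicontinuous under weak convergence.

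For a random vector $\Theta\in\mathbb R^J$ and a signal-to-noise ratio (SNR) matrix $B\succeq0$, let
$$Y_B=B^{1/2}\Theta+Z,\qquad Z\sim\mathcal N(0,\mathbf I),$$
with independent noise. Put $\mathcal I(B)=I(\Theta;Y_B)$ and, for a target $T$, put $e_T(B)=\mathbb E\|T-\mathbb E[T|Y_B]\|^2$. With finite fourth moments, these functions are continuous and monotone in $B$, $\mathcal I$ is concave, and [25]
$$\nabla\mathcal I=\tfrac12\mathbb E\Sigma,\qquad \nabla e_\Theta=-\mathbb E\Sigma^2,\qquad \Sigma=\mathrm{Cov}(\Theta|Y_B).\tag{1}$$

### B. Source coding with side information at the decoder

Let the encoder observe $X$, let the decoder observe $K$, and fix a test channel $p(u|x)$. With shared randomness and $L$ messages, the encoder can generate $U$ with exactly this conditional law, and the decoder can recover $U$ except with probability
$$\mathbb E\min\Big\{1,\frac{p(U|X)}{L\,p(U|K)}\Big\}\tag{2}$$
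or less [26, Lemma 2 and proof of Theorem 3].

### C. Compressed sensing

There are absolute constants $c_1,c_2$ with the following property [3], [4]. Let $k/N$ tend to a constant in $(0,1/2)$, let $M\ge c_2k\log(N/k)$, and let $\Phi\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/M)$ entries. With probability tending to one, every $k$-sparse $z$ satisfies $\|\Phi z\|\le2\|z\|$, and basis pursuit denoising recovers it from $\Phi z+w$, $\|w\|\le\eta$, with error at most $c_1\eta$.

## III. Rate–Distortion Bounds for Basis-Blind Sensors

### A. System model

**Definition 1** *(Correlated sparse vectors in a random basis).* Let $C,\Xi_1,\dots,\Xi_J$ be independent. The common component $C$ is centered with $\mathbb EC^4<\infty$. The innovations are Bernoulli–Gaussian:
$$\Xi_j\sim(1-\gamma_j)\delta_0+\gamma_j\mathcal N(0,\sigma_j^2),\qquad 0<\gamma_j\le1,\quad\sigma_j>0.$$
Put $\Theta=C\mathbf 1+\Xi$. Take $N$ independent copies $(C^{(i)},\Xi^{(i)},\Theta^{(i)})$, and let $\theta$ be the $N\times J$ matrix with rows $\Theta^{(i)}$. Let $\Psi$ be an independent Haar orthogonal matrix. Sensor $j$ observes column $x_j$ of $\Psi\theta$. The common signal is $x_{\mathsf C}=\Psi(C^{(i)})_{i\le N}$.

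**Definition 2** *(Blind code).* Sensor $j$ sends a message $W_j\in\mathcal W_j$ that is a measurable function of $x_j$ and of shared randomness independent of the sources and of $\Psi$. The decoder knows $W=(W_1,\dots,W_J)$, the shared randomness and $\Psi$. The sum rate is $N^{-1}\sum_j\log|\mathcal W_j|$. The distortion is
$$\frac1N\sum_j\mathbb E\|x_j-\hat x_j\|^2\quad(T=\Theta),\qquad \frac1N\mathbb E\|x_{\mathsf C}-\hat x_{\mathsf C}\|^2\quad(T=C).$$
We denote by $D_T(R)$ the infimum of the limit superior of the distortion over code sequences with sum rate at most $R+o(1)$.

The definition covers any number of linear, nonlinear or adaptive measurements, and the sensors may know their sensing matrices. They can also apply a shared random rotation, so $D_T$ is equally the best performance guaranteed for every deterministic basis.

### B. Bounds on the reconstruction

Put $\mathcal I_{\mathsf I}(B)=I(\Theta;Y_B|C)$, so that $I(C;Y_B)=\mathcal I(B)-\mathcal I_{\mathsf I}(B)$. Throughout, $S=\mathrm{diag}(s_1,\dots,s_J)\succeq0$ is diagonal. Define
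$$D_T^{\mathsf G}(R)=\min\{e_T(S):\ \mathcal I(S)\le R\},\tag{3}$$
$$D_T^{\mathsf L}(R)=\min\{e_T(B):\ 0\preceq B\preceq S,\ \ \mathcal I(B)+\mathcal I_{\mathsf I}(S)-\mathcal I_{\mathsf I}(B)\le R\}.\tag{4}$$
Both feasible sets are compact, since $\mathcal I_{\mathsf I}(S)\ge\sum_j\frac{\gamma_j}2\log(1+s_j\sigma_j^2)$. Formula (3) is the performance of Gaussian quantization followed by binning.

**Theorem 3** *(Blind DCS: RD bounds).* For $T\in\{\Theta,C\}$ and every $R\ge0$,
$$D_T^{\mathsf L}(R)\le D_T(R)\le D_T^{\mathsf G}(R).\tag{5}$$

**Sketch of proof.** Blind encoders cannot distinguish one row of $\theta$ from a random direction in the span of that row and many Gaussian rows. The likelihood of the row is therefore a random slice of a high-dimensional measure, and such slices are Gaussian. This produces the matrix $B$. Revealing the common component raises $B$ to a matrix $S$, which is diagonal because the encoders are separate. See Appendices A and B for the complete proof. □

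The term $\mathcal I_{\mathsf I}(S)-\mathcal I_{\mathsf I}(B)$ in (4) is a cost that separate encoders must pay for off-diagonal SNR. The next section examines when it is worth paying.

## IV. Rate–Distortion Functions of Distributed Compressed Sensing

### A. Gaussian innovations

Let $I_{\mathsf C}(\lambda)$ and $m(\lambda)$ be the mutual information and the minimum mean-square error of $C$ in the scalar channel $\sqrt\lambda\,C+Z$.

**Theorem 4** *(Gaussian innovations: RD functions at all rates).* Let every $\gamma_j=1$. Then $D_C(R)=D_C^{\mathsf G}(R)$, that is,
$$D_C(R)=\min_{r_j\ge0}\Big\{m(\lambda):\ \lambda=\sum_j\frac{1-e^{-2r_j}}{\sigma_j^2},\ \ I_{\mathsf C}(\lambda)+\sum_jr_j\le R\Big\}.\tag{6}$$
If moreover every $\sigma_j=\sigma$, then $D_\Theta(R)=D_\Theta^{\mathsf G}(R)$. With $\alpha\in(0,1]$ and $\lambda=J(1-\alpha)/\sigma^2$, the two functions are
$$R=I_{\mathsf C}(\lambda)+\frac J2\log\frac1\alpha,\qquad D_C=m(\lambda),\qquad D_\Theta=J\big(\alpha\sigma^2+\alpha^2m(\lambda)\big).\tag{7}$$

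**Sketch of proof.** The channel from $C$ to $Y_B$ is a scalar Gaussian channel. This lets us move any pair $(B,S)$ in (4) to a pair with $B=S$ without increasing rate or distortion. See Appendix C for the complete proof. □

If $C$ is Gaussian, the sources are independent of $\Psi$ and blindness is no restriction. Theorem 4 then reduces to the CEO sum rate of [13], [14] and the symmetric sum rate of [15]. For other laws of $C$, including sparse and discrete ones, the source enters only through $I_{\mathsf C}$ and $m$.

### B. Sparse innovations at high rate

Now let $C\sim(1-\gamma_{\mathsf C})\delta_0+\gamma_{\mathsf C}\mathcal N(0,\sigma_{\mathsf C}^2)$. This is the i.i.d. version of the model simulated in [1]. Let the pattern $P$ record which of $C,\Xi_1,\dots,\Xi_J$ are nonzero, and let $K_P=\mathrm{Cov}(\Theta|P)$. Define
$$\bar d=\mathbb E\,\mathrm{rank}K_P=\sum_j\gamma_j+\gamma_{\mathsf C}\Big(1-\prod_j\gamma_j\Big),\qquad R_\star=I(P;\Theta)+\tfrac12\mathbb E\log\mathrm{pdet}K_P,$$
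where $\mathrm{pdet}$ is the product of the nonzero eigenvalues.

**Theorem 5** *(Sparse innovations: RD function above a finite rate).* For every $J$ and all source parameters, there is $R_0<\infty$ such that
$$D_\Theta(R)=D_\Theta^{\mathsf G}(R)\qquad\text{for all }R\ge R_0.$$
Moreover, as $R\to\infty$,
$$D_\Theta(R)=(\bar d+o(1))\,e^{-2(R-R_\star)/\bar d}.\tag{8}$$

**Sketch of proof.** At high rate, the optimal $B$ is close to a multiple of the identity. There the cost of off-diagonal SNR is linear in its relative size, with slope bounded away from zero. The slope of its benefit tends to zero. See Appendix D for the complete proof. □

### C. Sparse innovations at low rate

**Theorem 6** *(Sparse innovations: gain of linear codes).* Let $J=2$ and fix any nonconstant $C$, for instance a Bernoulli–Gaussian one. Let $\gamma_1=\gamma_2=\epsilon^2$, $\sigma_1^2=\sigma_2^2=1/\epsilon$ and $D_0=\mathbb E\|\Theta\|^2$. There are constants $a_1,a_2>0$ such that, for all small $\epsilon$,
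$$D_\Theta\big(a_1\epsilon^2\log(1/\epsilon)\big)\le D_0-\frac\epsilon2<D_\Theta^{\mathsf G}(a_2\epsilon).\tag{9}$$

**Sketch of proof.** Gaussian test channels cannot avoid spending rate on the common component. If both sensors instead apply the same linear hash to quantized measurements, the decoder can cancel that component and recover the very sparse difference $x_1-x_2$. See Appendix E for the complete proof. □

The ratio of the two rates in (9) is unbounded. Thus $R_0$ cannot be taken to be zero in Theorem 5.

## V. Numerical Example

We evaluate (8) for the first parameter set of [1], where $J=2$, $\gamma_{\mathsf C}=\gamma_j=1/64$ and $M=N/4$. Here $\bar d\approx3/64$. One more bit per measurement at both sensors adds half a bit per coefficient to the sum rate. At high rate, this budget lowers $D_\Theta$ by about $64$ dB, whereas the curves of [1] fall by $6$ dB per bit. The decoder in [1] recovers the quantized measurements before it uses sparsity. The optimal decoder uses sparsity to resolve the bins as well.

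## VI. Conclusions

For jointly sparse sources, every basis-blind distributed code behaves on each coefficient like a vector Gaussian channel. This gives the exact sum-rate–distortion functions in Theorems 4 and 5, and Theorem 6 shows that off-diagonal SNR can be useful at low rates. We have not determined the function for sparse innovations below $R_0$, nor the region of individual rates. The proof of Theorem 5 gives no explicit value of $R_0$.

## Appendix A: Random Slices

Let $\varphi_K$ be the $\mathcal N(0,K)$ density on $\mathbb R^J$, let $\varphi=\varphi_{\mathbf I}$, and let $\mathsf g$ be the standard Gaussian density on $\mathbb R^{d\times J}$. Let $v$ be uniform on the unit sphere of $\mathbb R^d$. The slice $H(v,u)=\{X:X^{\mathsf T}v=u\}$ carries its Lebesgue measure. We need a statement at every fixed $u$, because sparse sources have atoms.

**Lemma 7.** Fix $\kappa$ and let $d\to\infty$. Let $\rho\le e^{\kappa d}\mathsf g$ be Borel probability densities with mean $A$ and column covariances $\Sigma_j$. Put $Q=A^{\mathsf T}A/d$. Assume
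$$\mathbb E_\rho\|X^{\mathsf T}X/d-\mathbf I\|\to0,\qquad \mathrm{tr}\,\Sigma_j^2=o(d^2)\quad(1\le j\le J).\tag{10}$$
Then $Q\preceq(1-e^{-2\kappa-2})\mathbf I$ for large $d$, and for every fixed $u$,
$$\mathbb E_v\Big(\int_{H(v,u)}\rho-\varphi_{\mathbf I-Q}(u-A^{\mathsf T}v)\Big)^2\to0,\tag{11}$$
$$\mathbb E_v\Big\|\int_{H(v,u)}(X-A)\rho\Big\|^2=o(d).\tag{12}$$

*Proof.* For a unit vector $a\in\mathbb R^J$, the density of $Xa$ is at most $e^{\kappa d}(2\pi)^{-d/2}$. The Gaussian maximum-entropy bound gives $\mathbb E\|(X-A)a\|^2/d\ge e^{-2\kappa-1}$. By (10), the left side is $1-a^{\mathsf T}Qa+o(1)$, uniformly in $a$. This bounds $Q$.

Let $\nu$ be the Gaussian density with mean $A$ and independent rows of covariance $\mathbf I-Q$. Its integral over $H(v,u)$ is $\varphi_{\mathbf I-Q}(u-A^{\mathsf T}v)$, and it satisfies (10). Maximizing the density ratio row by row gives
$$\nu\le\det(\mathbf I-Q)^{-d/2}e^{Jd/2}\,\mathsf g=e^{O(d)}\mathsf g.$$

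For two matrices $X,X'$, put $\Gamma=[X,X']^{\mathsf T}[X,X']/d$. If $\Gamma$ is invertible, the density of $(X^{\mathsf T}v,X'^{\mathsf T}v)$ at $w=(u,u')$ is
$$k=a_d(\det\Gamma)^{-1/2}\big(1-w^{\mathsf T}\Gamma^{-1}w/d\big)_+^{(d-2J-2)/2},\qquad a_d\to(2\pi)^{-J}.\tag{13}$$
For large $d$ and every Borel $h\ge0$,
$$\mathbb E_v\int_{H(v,u)}\int_{H(v,u')}h=\iint h\,k\;dX\,dX'.\tag{14}$$
To see this, first take $h$ continuous with compact support in $\{\det\Gamma>0\}$. Both sides are continuous in $(u,u')$, and by Fubini they have the same integral against every test function. They therefore agree everywhere. So the two measures in (14) agree on $\{\det\Gamma>0\}$, and its complement is null for both.

Set $u'=u$ and draw $(X,X')$ from $\rho\otimes\rho$, $\rho\otimes\nu$ or $\nu\otimes\nu$. The entries of $(X-A)^{\mathsf T}(X'-A)$ have second moments $\mathrm{tr}(\Sigma_j\Sigma_l')=o(d^2)$. Those of $(X-A)^{\mathsf T}A$ have second moments at most $\|\Sigma_j\|\|A\|^2=o(d^2)$, and likewise for $X'$. In all three cases,
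$$\Gamma-\begin{pmatrix}\mathbf I&Q\\Q&\mathbf I\end{pmatrix}\to0$$
in probability, and the block matrix has eigenvalues in $[e^{-2\kappa-2},2]$.

Under $\mathsf g\otimes\mathsf g$, $\det\Gamma$ is a product of independent variables $\chi^2_{d-l}/d$, $0\le l<2J$. Stirling's formula gives $\mathbb E(\det\Gamma)^{-d/4}\le e^{O(d)}$. The density bounds transfer this estimate to the three product laws, and Jensen's inequality then gives $\mathbb E(\det\Gamma)^{-1}=O(1)$. Hence $k$ is bounded in $L^2$, and its three expectations differ by $o(1)$.

Expanding the square in (11) and applying (14) proves (11). The left side of (12) equals $\mathbb E_{\rho\otimes\rho}[k\,\mathrm{tr}((X-A)^{\mathsf T}(X'-A))]$, which is $o(d)$ by Cauchy–Schwarz. □

## Appendix B: Proof of Theorem 3

### Upper bound

Fix $S$ and use the test channels $U_j=\sqrt{s_j}\,x_j+z_j$, with independent standard Gaussian vectors $z_j$. They do not involve $\Psi$. Decode successively by (2), with side information $(\Psi,U_1,\dots,U_{j-1})$ for $U_j$.

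In the basis $\Psi$, the log-likelihood ratio in (2) is a sum of $N$ i.i.d. terms with mean $I(\Theta;Y_j|Y_1,\dots,Y_{j-1})$, where $Y=Y_S$. These means add up to $\mathcal I(S)$. By the law of large numbers, sum rate $\mathcal I(S)+o(1)$ gives vanishing error probability.

The decoder computes the conditional mean of the target and projects it onto a ball of radius $a\sqrt N$, where $a^2>\mathbb E\|T\|^2$. Projection does not increase the error when the target lies in the ball. The remaining events have vanishing probability and contribute $o(1)$ by uniform integrability. The distortion is at most $e_T(S)+o(1)$.

### Lower bound

**Step 1: a reservoir of Gaussian rows.** Fix $\varepsilon\in(0,1)$. Put $n=\lfloor\frac12\varepsilon N\prod_j\gamma_j\rfloor$ and $\Lambda=\mathrm{diag}(\sigma_j)$. With probability tending to one, at least $n+1$ of the first $\lceil\varepsilon N\rceil$ rows have all innovations active. Select the first $n+1$ of them.

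Reveal to the decoder the innovation supports and common coefficients of the first $\lceil\varepsilon N\rceil$ rows, and the unselected rows among them. Rotate the selected rows so that their vector of common coefficients lies along the last axis, and reveal the last rotated row. Absorbing this rotation into $\Psi$ leaves $\Psi$ Haar and independent.

Fix values of the revealed variables and of the shared randomness for which the distortion is at most its conditional average. It now suffices to treat deterministic codes for a matrix $\theta$ made of:

- $n$ reservoir rows $g\Lambda$, where $g$ is a standard Gaussian $n\times J$ matrix;
- $N'=N-\lceil\varepsilon N\rceil$ ordinary rows, distributed as in Definition 1;
- known deterministic rows.

We count distortion on the ordinary rows only. Fix one such row $i$. By symmetry its choice is irrelevant.

**Step 2: pinning.** Let $g_{\le t}$ be the first $t$ rows of $g$. Put $\mathcal F^0=\sigma(W,\Psi,g_{\le t})$, and let $\mathcal F^1$ also contain the common coefficients of all ordinary rows. Besides the true law, we use an *auxiliary law*. Under it, row $i$ of $\theta\Lambda^{-1}$ is an independent standard Gaussian vector, and $C^{(i)}$ is omitted from $\mathcal F^1$.

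For either law, $a\in\{0,1\}$ and each $j$, the sequence $\alpha_t=\mathbb E\,\mathrm{Var}(g_{nj}|\mathcal F^a)$ decreases within $[0,1]$. Two applications of Cauchy–Schwarz give
$$\alpha_t-\alpha_{t+1}\ge\mathbb E\frac{\mathrm{Cov}(g_{nj},g_{t+1,j}|\mathcal F^a)^2}{\mathrm{Var}(g_{t+1,j}|\mathcal F^a)}\ge\big(\mathbb E|\mathrm{Cov}(g_{nj},g_{t+1,j}|\mathcal F^a)|\big)^2.$$
Some $t\le\sqrt n$ makes all $4J$ decrements $O(n^{-1/2})$. Fix this $t$ and put $d=n-t+1$. Conditional covariances of standard Gaussian variables have bounded fourth moments, so the covariances above tend to zero in $L^2$. By exchangeability,
$$\mathbb E\,\mathrm{tr}\,\Sigma_j^2=o(d^2),\tag{15}$$
where $\Sigma_j$ is the posterior covariance of column $j$ of $g_{>t}$. Under the auxiliary law, row $i$ is exchangeable with these rows and may be included in (15).

Under the true law, define $A^a=\mathbb E[g_{>t}|\mathcal F^a]$ and $Q^a=(A^a)^{\mathsf T}A^a/d$.

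**Step 3: the channel seen by one row.** Put $u=\Lambda^{-1}\Theta^{(i)}$, and let $G$ be the $d\times J$ matrix with first row $u$ followed by $g_{>t}$. Let $V$ be an independent Haar $d\times d$ matrix. Put $X=VG$ and let $v$ be the first column of $V$, so that $X^{\mathsf T}v=u$. Put $\Psi'=\Psi\tilde V^{\mathsf T}$, where $\tilde V$ acts as $V$ on these $d$ rows and as the identity elsewhere. Then $\Psi'$ is independent of $V$ and of the source coefficients.

Let $K^0=(\Psi',g_{\le t})$, and let $K^1$ also contain the common coefficients of the ordinary rows other than $i$. Put $O^a=(W,K^a)$. Fix $a$ and drop it from $K$ and $O$. Since $\Psi\theta=\Psi'\tilde V\theta$, averaging over the other rows gives
$$\Pr(W=w\mid K,V,G,C^{(i)})=F_{w,K}(X)$$
for a Borel function $F_{w,K}$ with values in $[0,1]$.

Let $\mathsf Q$ be the auxiliary law of $(O,V)$. Under it, $O$ and $V$ are independent, and $X$ has posterior density $\rho_O=F_O\,\mathsf g/z_O$, where $z_O=\int F_O\,\mathsf g$. Let $\mathsf P_u$ be the law of $(O,V)$ given the row value $u$. Integrating over $g_{>t}$ shows that, on $\{z_O>0\}$,
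$$\frac{d\mathsf P_u}{d\mathsf Q}=\frac1{\varphi(u)}\int_{H(v,u)}\rho_O.\tag{16}$$

We have $\mathsf Q(z_O<e^{-N(R+1)})\le e^{-N(R+1)}\prod_j|\mathcal W_j|\to0$, and $N/d$ is bounded. By (15), the law of large numbers and Markov's inequality, there are sets $\mathcal G$ of values of $O$, with $\mathsf Q(\mathcal G)\to1$, on which $\rho_O$ satisfies the hypotheses of Lemma 7 uniformly. The lemma holds for every sequence, so its conclusions are uniform on $\mathcal G$.

Let $A(O)$ be the mean of $\rho_O$ on $\mathcal G$, and zero elsewhere. Write $A(O)=\sqrt d\,UQ^{1/2}$, where $Q=Q(O)$ and $U$ has orthonormal columns. Define
$$Y=\sqrt d\,(\mathbf I-Q)^{-1/2}U^{\mathsf T}v.$$
Now define an *ideal law* $\tilde{\mathsf P}_u$ of $(O,Y,V)$. Draw $O$ from $\mathsf Q$, and draw
$$Y=\big(Q(\mathbf I-Q)^{-1}\big)^{1/2}u+Z.\tag{17}$$
Then draw $V$ from its $\mathsf Q$-conditional law given $(O,Y)$, arbitrarily if that value of $Y$ is impossible.

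Let $\tilde{\mathsf Q}$ be the average of $\tilde{\mathsf P}_u$ over $u\sim\mathcal N(0,\mathbf I)$. A fixed number of coordinates of $\sqrt d\,v$ converge to a standard Gaussian in total variation, so $\|\tilde{\mathsf Q}-\mathsf Q\|_{\rm TV}\to0$. By Bayes' rule,
$$\frac{d\tilde{\mathsf P}_u}{d\tilde{\mathsf Q}}=\frac{\varphi_{\mathbf I-Q}\big(u-Q^{1/2}(\mathbf I-Q)^{1/2}Y\big)}{\varphi(u)}.$$
For fixed $u$ this ratio is uniformly bounded. Under $\mathsf Q$, its numerator is $\varphi_{\mathbf I-Q}(u-A(O)^{\mathsf T}v)$. By (11) and (16), the restriction of $\mathsf P_u$ to $\mathcal G$ is therefore within $o(1)$ of $\tilde{\mathsf P}_u$. Both laws have mass one, so
$$\mathsf P_u(\mathcal G)\to1,\qquad\|\mathsf P_u-\tilde{\mathsf P}_u\|_{\rm TV}\to0.\tag{18}$$
Dominated convergence extends (18) to the joint laws with $(C^{(i)},\Theta^{(i)})$.

Under the ideal law, $O$ is independent of the row, and the observation is equivalent to $Y_{b(Q)}$, where
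$$b(Q)=\Lambda^{-1}\big((\mathbf I-Q)^{-1}-\mathbf I\big)\Lambda^{-1}.$$

It remains to identify $Q(O^a)$. By (12) and (16),
$$\mathbb E_{\mathsf P_u}\big\|\mathbb E[X|O,V,u]-A(O)\big\|=o(\sqrt d).$$
Here the complement of $\mathcal G$ is handled by Cauchy–Schwarz and (18). After division by $\sqrt d$, the left side is $O(1+\|u\|)$, so we may average over the row. Jensen's inequality then shows that $V\,\mathbb E[G|\mathcal F^a]$ is within $o(\sqrt d)$ of $A(O^a)$ in $L^1$. The first row of $G$ is negligible on this scale. Thus, in probability under the true law,
$$Q(O^a)-Q^a\to0.\tag{19}$$

**Step 4: separate encoding.** Given $\Psi$, $g_{\le t}$ and the common coefficients, the columns of $\theta$ are independent. Each message depends on one column, so they remain independent given $\mathcal F^1$. For $j\ne l$, the entry $Q^1_{jl}$ is therefore the conditional mean of $(g_{>t}^{\mathsf T}g_{>t})_{jl}/d$, and it tends to zero.

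The matrix $A^0$ is measurable for both $\mathcal F^0$ and $\mathcal F^1$. By (15), $(A^0)^{\mathsf T}(g_{>t}-A^a)/d\to0$ in probability for both values of $a$. Subtracting the two relations gives
$$Q^1-Q^0=(A^1-A^0)^{\mathsf T}(A^1-A^0)/d+o(1)$$
in probability.

Pass to a subsequence on which $(Q^0,Q^1)$ converges in law to $(Q^0_\infty,Q^1_\infty)$. By (19) and Lemma 7, the eigenvalues of the limits are bounded away from one. Put $B=b(Q^0_\infty)$ and $S=b(Q^1_\infty)$. Since $b$ preserves the semidefinite order, $S$ is diagonal and $0\preceq B\preceq S$ almost surely.

**Step 5: rate.** Let $\imath=-\log\Pr(W|\Psi,g_{\le t})$. Given $\mathcal F^0$, the common coefficients and innovations of the ordinary rows have density at most $e^{\imath}$ with respect to their product prior. The chain rule and superadditivity of relative entropy give
$$\imath\ge\sum_i\mathrm{KL}(P_{C^{(i)}|\mathcal F^0}\|P_C)+\sum_i\mathbb E\big[\mathrm{KL}(P_{\Xi^{(i)}|\mathcal F^1}\|P_\Xi)\,\big|\,\mathcal F^0\big].$$
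Also $\Pr(\imath>\sum_j\log|\mathcal W_j|+y)\le e^{-y}$. For any continuous $\chi=\chi(Q^0)$ with values in $[0,1]$, it follows that
$$\mathbb E\Big[\chi\,\mathrm{KL}(P_{C^{(i)}|\mathcal F^0}\|P_C)+\chi\,\mathrm{KL}(P_{\Xi^{(i)}|\mathcal F^1}\|P_\Xi)\Big]\le\frac{R\,\mathbb E\chi}{1-\varepsilon}+o(1).\tag{20}$$

Let $Y^a$ be the statistic $Y$ of Step 3. Adjoining the independent matrix $V$ to $\mathcal F^a$ changes neither posterior. By data processing, the first term in (20) can only decrease if we condition on $(Q^0,Y^0)$ instead. The second can only decrease if we condition on $(Q^0,Q^1,C^{(i)},Y^1)$.

Since $O^0$ is a function of $O^1$, (18) and (19) identify the weak limits of these variables jointly with the row. In each limit, the matrices are independent of $(C,\Xi,Z)$ and the output is given by (17). Lower semicontinuity, applied to the laws weighted by $\chi$, yields
$$\mathbb E\Big[\chi(Q^0_\infty)\Big(\mathcal I(B)-\mathcal I_{\mathsf I}(B)+\mathcal I_{\mathsf I}(S)-\frac R{1-\varepsilon}\Big)\Big]\le0.$$
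As $\chi$ is arbitrary, the inner expression has nonpositive conditional mean given $B$. So for almost every $B$, some diagonal $S$ makes $(B,S)$ feasible in (4) at rate $R/(1-\varepsilon)$.

**Step 6: distortion.** Let $e_{T,\tau}(B)$ be the Bayes risk of $T$ from $Y_B$ for the loss $\min\{\|T-\hat T\|^2,\tau\}$. It is continuous in $B$, because the law of $(T,Y_B)$ is continuous in total variation. It increases to $e_T(B)$ as $\tau\to\infty$. Indeed, for a posterior with finite variance the minimizing estimates stay bounded, and Fatou's lemma applies.

By (18) and (19) with $a=0$, the limit inferior of the error on row $i$ is at least $\mathbb E\,e_{T,\tau}(B)$. Letting $\tau\to\infty$ and using Step 5,
$$D_T(R)\ge(1-\varepsilon)\,D_T^{\mathsf L}\big(R/(1-\varepsilon)\big).$$
Finally let $\varepsilon\to0$, using compactness and continuity in (4). □

## Appendix C: Proof of Theorem 4

Put $E=(B+\Lambda^{-2})^{-1}=\mathrm{Cov}(\Theta|Y_B,C)$. By the matrix inversion lemma, $Y_B$ is equivalent, as an observation of $C$, to a scalar Gaussian channel with SNR
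$$\lambda(B)=\mathbf 1^{\mathsf T}(\Lambda^{-2}-\Lambda^{-2}E\Lambda^{-2})\mathbf 1.$$
With $r_j=\frac12\log(1+s_j\sigma_j^2)$, the constraint in (4) reads $I_{\mathsf C}(\lambda(B))+\sum_jr_j\le R$. Moreover,
$$\lambda(B)\le\lambda(S)=\sum_j(1-e^{-2r_j})/\sigma_j^2.$$
Scale $S$ down until $\lambda(S)=\lambda(B)$. The result is feasible in (3) and has the same error on $C$. This proves (6). For equal variances, concavity makes equal $r_j$ optimal, which gives $D_C$ in (7).

For $T=\Theta$, rescale so that $\sigma=1$. Since $\mathbb E[\Theta|Y_B,C]=E(B^{1/2}Y_B+C\mathbf 1)$,
$$e_\Theta(B)=\mathrm{tr}E+\|E\mathbf 1\|^2m(\lambda(B)).$$
Put $\alpha=\mathbf 1^{\mathsf T}E\mathbf 1/J$ and $\beta=J^{-1}\sum_j(1+s_j)^{-1}$, so that $\lambda(B)=J(1-\alpha)$. From $E\succeq(\mathbf I+S)^{-1}$ we get $\alpha\ge\beta$ and $\mathrm{tr}E-J\beta\ge\alpha-\beta$. Also $\|E\mathbf 1\|^2\ge J\alpha^2$. Together with Jensen's inequality, this gives
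$$e_\Theta(B)\ge\Delta:=(J-1)\beta+\alpha+J\alpha^2m(J(1-\alpha)),$$
$$R\ge\varrho:=I_{\mathsf C}(J(1-\alpha))-\tfrac J2\log\beta.$$

Decrease $\alpha$ and increase $\beta$, keeping $\varrho$ fixed, until they meet. By (1), $d\beta/d\alpha=-\beta m$ along this path. Since $\beta\le\alpha$ and $m'\le0$,
$$\frac{d\Delta}{d\alpha}=1+\big(2J\alpha-(J-1)\beta\big)m-J^2\alpha^2m'>0.$$
So $\Delta$ decreases along the path. When $\alpha=\beta$, the pair $(\varrho,\Delta)$ equals $(\mathcal I(S),e_\Theta(S))$ for $S=(1/\alpha-1)\mathbf I$. Increasing this multiple of the identity until the rate is $R$ can only lower the error. Theorem 3 now gives (7). □

## Appendix D: Proof of Theorem 5

Write $e=e_\Theta$. For each pattern $p$ of positive probability, let $L_p$ be the range of $K_p$ and $\Pi_p$ the projection onto it. Given $P=p$, the posterior is Gaussian. Denote its mean by $\mu_p$. Its covariance is $\Sigma_p(B)=(K_p^{-1}+\Pi_pB\Pi_p)^{-1}$, with inverses taken on $L_p$.

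**Step 1: gradients.** We claim that, whenever $t\to\infty$ and $B/t\to\mathbf I$,
$$2t\nabla\mathcal I(B)\to\mathbb E\Pi_P,\qquad t^2\nabla e(B)\to-\mathbb E\Pi_P,\qquad 2t\nabla\mathcal I_{\mathsf I}(B)\to\mathrm{diag}(\gamma_j).\tag{21}$$
Almost surely, $L_P$ is the smallest of the subspaces $L_p$ that contains $\Theta$. Since $B^{-1/2}Y_B\to\Theta$, lower semicontinuity gives $H(L_P|Y_B)\to0$. If $P'$ is a conditionally independent copy of $P$ given $Y_B$, then $\Pr(L_{P'}\ne L_P)\to0$.

The posterior covariance is
$$\Sigma=\mathbb E[\Sigma_P|Y_B]+\tfrac12\mathbb E\big[(\mu_P-\mu_{P'})(\mu_P-\mu_{P'})^{\mathsf T}\,\big|\,Y_B\big].$$
Multiplied by $t$, the first term tends to $\Pi_P$ in $L^2$.

For the second term, note that $\sqrt t\,(B^{-1/2}Y_B-\mu_P)$ is a conditional mean of $\sqrt t\,B^{-1/2}Z$. All its moments are therefore bounded, and so are those of $\sqrt t\,(\mu_P-\mu_{P'})$. When $L_P=L_{P'}$, both means are within $O(\|B^{-1/2}Y_B\|/t)$ of the same weighted least-squares fit on $L_P$. Hence $\sqrt t\,(\mu_P-\mu_{P'})\to0$ in $L^4$, and $t\Sigma\to\Pi_P$ in $L^2$.

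Since $\Pi_P^2=\Pi_P$, (1) gives the first two limits in (21). The same argument for $\Xi$ gives the third.

**Step 2: location of the optimum.** Let $R\to\infty$, define $t$ by $\mathcal I(t\mathbf I)=R$, and let $(B,S)$ attain (4). Then $t\to\infty$, and
$$\mathcal I(B)\le\mathcal I(t\mathbf I),\qquad e(B)\le e(t\mathbf I)=(\bar d+o(1))/t.$$
By the chain rule,
$$\mathcal I(B)=I(P;Y_B)+\tfrac12\mathbb E\log\frac{\mathrm{pdet}K_P}{\mathrm{pdet}\Sigma_P(B)}.\tag{22}$$
Because $e(B)\to0$, lower semicontinuity and data processing give $I(P;Y_B)\to I(P;\Theta)$. The same holds for $t\mathbf I$. Therefore
$$-\mathbb E\log\mathrm{pdet}\big(t\Sigma_P(B)\big)\le o(1),\qquad\mathbb E\,\mathrm{tr}\big(t\Sigma_P(B)\big)\le t\,e(B)\le\bar d+o(1).$$
Add these inequalities. The expected sum of $y-1-\log y$ over the nonzero eigenvalues $y$ of $t\Sigma_P(B)$ tends to zero, so each such eigenvalue tends to one. For a pattern with all innovations active, $\Sigma_p(B)^{-1}=K_p^{-1}+B$ on $\mathbb R^J$. Thus $B/t\to\mathbf I$.

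**Step 3: removal of the off-diagonal terms.** Put $\delta=\mathrm{tr}(S-B)/t$ and $\gamma=\min_j\gamma_j$. By (21), there is $r>0$ such that, for large $t$, $\nabla\mathcal I_{\mathsf I}\succeq\frac\gamma{4t}\mathbf I$ within distance $rt$ of $t\mathbf I$. Integrating along the segment from $B$ to $S$ gives
$$R-\mathcal I(B)\ge\mathcal I_{\mathsf I}(S)-\mathcal I_{\mathsf I}(B)\ge\frac\gamma4\min\{\delta,r/2\}.\tag{23}$$
The left side tends to zero by (21) and Step 2. Hence $\delta\to0$.

If $\mathcal I(S)\le R$, then $D^{\mathsf G}_\Theta(R)\le e(S)\le e(B)$. Otherwise, choose $\alpha<1$ with $\mathcal I(\alpha S)=R$. Since $\mathcal I(S)-R\le\mathcal I(S)-\mathcal I(B)=O(\delta)$, (21) and concavity give $1-\alpha=O(\delta)$. Thus $\|\alpha S-B\|=O(t\delta)$.

By (21), the gradient of $\mathcal I+\frac t2e$ is $o(1/t)$ on the segment from $B$ to $\alpha S$. With (23), for large $R$,
$$\frac t2\big(e(\alpha S)-e(B)\big)\le\mathcal I(B)-R+o(\delta)\le-\frac\gamma4\delta+o(\delta)\le0.$$
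In both cases $D^{\mathsf G}_\Theta(R)\le e(B)=D^{\mathsf L}_\Theta(R)$, and Theorem 3 gives equality.

Finally, $e(B)=(\bar d+o(1))/t$, while (22) at $t\mathbf I$ gives $R=R_\star+\frac{\bar d}2\log t+o(1)$. This proves (8). □

## Appendix E: Proof of Theorem 6

**Gaussian test channels.** We have $\mathbb E\Xi_j^2=\epsilon$ and $\mathbb E\Xi_j^4=3$, so $\mathbb E\|\Theta\|^4\le b$ for a constant $b$ independent of $\epsilon$. By (1),
$$D_0-e_\Theta(S)\le b(s_1+s_2).$$
Also $\mathcal I(S)\ge I(C;Y_S|\Xi)=I_{\mathsf C}(s_1+s_2)$. By concavity, lowering the distortion by $\epsilon/2$ requires rate at least $\epsilon\,I_{\mathsf C}(1/(2b))$. Any $a_2<I_{\mathsf C}(1/(2b))$ gives the second inequality in (9).

**A linear code.** Put $z=\Psi^{\mathsf T}(x_1-x_2)$ and $k=\lceil3\epsilon^2N\rceil$. Then $\mathbb E\|z\|^2=2\epsilon N$. With probability tending to one, $z$ is $k$-sparse and $\|z\|^2\le3\epsilon N$.

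Both sensors use the same matrix $\Phi$ of Section II-C, with $M=\lceil c_2k\log(N/k)\rceil$. The product $\Phi\Psi$ has the same law as $\Phi$. Choose a step $\Delta$ with $c_1^2M\Delta^2=\epsilon N/2$, and put $q_j=\lfloor\Phi x_j/\Delta\rfloor\in\mathbb Z^M$. Then
$$\|\Delta(q_1-q_2)-\Phi\Psi z\|\le\Delta\sqrt M.$$
With probability tending to one, $\|q_1-q_2\|\le c_3\sqrt M$ for an absolute constant $c_3$. By a volume bound, this ball contains at most $c_4^M$ integer points, with $c_4\ge1$ absolute.

Take a prime $p$ between $(2c_4)^M$ and $2(2c_4)^M$, and a shared uniform vector $a\in\mathbb F_p^M$. Sensor $j$ sends $a^{\mathsf T}q_j\bmod p$. The sum rate is $2(\log p)/N=O(\epsilon^2\log(1/\epsilon))$.

For large $M$, distinct points of the ball are distinct modulo $p$, so they collide with probability $1/p$. The difference of the two messages therefore identifies $q_1-q_2$ with probability tending to one. Basis pursuit denoising then gives $\hat z$ with $\|\hat z-z\|^2\le\epsilon N/2$. Project $\hat z$ onto the ball of radius $\sqrt{3\epsilon N}$, so that the failure events contribute $o(N)$ to the expected error.

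The decoder outputs $\hat x_1=-\hat x_2=\Psi\hat z/2$. Its distortion is
$$\frac{\mathbb E\|x_1+x_2\|^2+\mathbb E\|z-\hat z\|^2}{2N}\le D_0-\epsilon+\frac\epsilon4+o(1).$$
This proves the first inequality in (9). □
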